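# THE LAGRANGE PRINCIPLE OF TAKING RESTRICTIONS OFF UNDER CONVEXITY ALONG A CONE OF DIRECTIONS, AND ITS APPLICATION TO PERIODIC CONTROL PROBLEMS WITH MIXED RESTRICTIONS AND DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange principle is proved for problems with finitely many inequalities and an equality $F(w)=0$ in a topological vector space $Y$, without assuming that every two points can be mixed convexly. Under a covering condition, it suffices to mix, to first order, each point with the solution, and the pairs whose images under $F$ differ by an element of a given cone of directions. For Hausdorff locally convex $Y$, a cone suffices for all such problems exactly when it spans $Y$. For normed $Y$, surjective $F$ and mixing without a remainder, some non-dense cone suffices on its own exactly when $Y$ has no equivalent norm with modulus of convexity of power type 2.

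The principle is applied to periodic control problems with several independent variables, delays, and linear mixed restrictions satisfying a Slater condition. The integrands are Lipschitz and positively homogeneous, not necessarily convex, and the prescribed mean gradient has rank at most one.

**Introduction.** The principle of taking restrictions off asserts that a solution of a constrained problem is a global minimum point of a Lagrange function. Tsintsadze [1, Theorem 1] proved it for an operator equality $F(w)=0$ in a locally convex space under two assumptions. The first is convexlikeness in the sense of Fan [2]: any two points can be mixed with any weights. The second is continuity of the functionals together with openness of $F$ at its zeros.

Convexlikeness has been weakened by allowing errors, positive factors and closures [3]–[6]. These conditions still concern all pairs of points, and they serve to make a cone generated by the image of the problem, or its closure, convex. There are also equivalent reformulations of the existence of multipliers, which involve the convex hull of the image or all finite convex combinations [7], [8]. Local conditions for smooth approximately convex problems are given in [9].

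Here we determine along which directions two-point mixing is needed. Theorem 1 contains the theorem of [1]. For $Y=R^n$ it requires mixing along only $n+1$ lines through each point, and the closed cone generated by the image may be nonconvex. Theorem 2 shows that its condition on the directions is exact. Theorems 3 and 4 treat the case where mixing with the solution is not assumed, and the answer then depends on the geometry of $Y$. Theorem 5 concerns control problems in which the new mixing assumptions hold automatically, while convexlikeness may fail.

The closest source of our method is a theorem of Kirchheim and Kristensen [10]. A positively homogeneous function of degree one on $R^n$, convex along a spanning cone of directions, has a supporting linear functional at each point of that cone. Property 5 below adapts their idea of making a function affine in one direction after another. In our setting the function is not homogeneous, may take infinite values, and is defined on a space of arbitrary dimension.

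**1. Statement of the Problem. Proof of the Main Theorem.** Let $W$ be a set and $Y$ a real topological vector space. For given $f_i:W\to R$, $i=\overline{0,s}$, and $F:W\to Y$, we study the problem

$$f_0(w)\to\inf, \tag{1}$$
$$F(w)=0, \tag{2}$$
$$f_i(w)\le0,\quad i=\overline{1,s}, \tag{3}$$
$$w\in W. \tag{4}$$

Put $\mathcal L(w)=\sum_{i=0}^s\lambda_if_i(w)+\langle y^*,F(w)\rangle$. We say that *the Lagrange principle holds* at a solution $\widehat w$ if there are $\lambda_i\ge0$ and a continuous linear functional $y^*$, not all zero, such that

$$\lambda_if_i(\widehat w)=0,\quad i=\overline{1,s}, \tag{5}$$
$$\mathcal L(\widehat w)=\min_{w\in W}\mathcal L(w). \tag{6}$$

The defect of mixing $w_1$ and $w_2$ with weight $\alpha\in(0,1)$ is

$$\Delta_\alpha(w_1,w_2)=\inf\Big\{\max_{0\le i\le s}\big[f_i(w)-\alpha f_i(w_1)-(1-\alpha)f_i(w_2)\big]:\ F(w)=\alpha F(w_1)+(1-\alpha)F(w_2)\Big\},$$

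where $\inf\varnothing=+\infty$. A *cone of directions* is a nonempty set $\Lambda\subset Y$ such that $t\Lambda\subset\Lambda$ for all real $t$. It need not be convex. We call $(w_1,w_2)$ a *$\Lambda$-pair* if $F(w_1)-F(w_2)\in\Lambda$.

**Theorem 1** (the Lagrange principle along a cone of directions). *Let $\widehat w$ solve the problem (1)–(4), and let $\Lambda$ be a cone of directions. Assume that:*

a₁) *there is a sequence $\alpha_k\in(0,1)$, $\alpha_k\to0$, such that*
$$\limsup_{k\to\infty}\alpha_k^{-1}\Delta_{\alpha_k}(w,\widehat w)\le0\quad\text{for every }w\in W;$$

a₂) *there is a function $\rho:Y\times Y\to[0,+\infty]$, with $\rho(ty_1,ty_2)=o(t)$ as $t\to+0$ for each fixed $y_1,y_2$, such that*
$$\Delta_{1/2}(w_1,w_2)\le\rho(F(w_1),F(w_2))\quad\text{for every }\Lambda\text{-pair};$$

b) *for some $M$, the set $F(\{w: f_i(w)\le M,\ i=\overline{0,s}\})$ contains a neighborhood $V$ of zero.*

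*If $\operatorname{span}\Lambda=Y$, then the Lagrange principle holds at $\widehat w$, with $\sum\lambda_i=1$.*

*The same is true if $\operatorname{span}\Lambda$ is only dense, provided that $W$ is a topological space, the $f_i$ are upper semicontinuous, and $F$ is an open mapping.*

The first assumption of [1] gives $\Delta_\alpha\le0$ for all pairs and all $\alpha$, and the second gives b). Thus Theorem 1 of [1] is a special case, with $\Lambda=Y$ and $\rho=0$. Note also that a₂) need only be checked near zero, since $\rho$ may equal $+\infty$ elsewhere.

*Proof.* Subtracting a constant, we assume that $f_0(\widehat w)=0$. Put
$$X=R^{s+1}\times Y,\qquad D=R^{s+1}\times\Lambda,\qquad U=(-1,1)^{s+1}\times V,$$
and define $v:X\to[-\infty,+\infty]$ by

$$v(\mu,y)=\inf\Big\{\max_{0\le i\le s}\,[f_i(w)-\mu_i]:\ F(w)=y\Big\}. \tag{7}$$

We establish five properties. The first three do not use a₁) or a₂).

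**Property 1.** $v(0)=0$, and $v\le M+1$ on $U$.

If $F(w)=0$, then the numbers $f_i(w)$ cannot all be negative, because $\widehat w$ is a solution. Hence $v(0)\ge0$, and $w=\widehat w$ gives equality. The upper bound follows from b).

**Property 2.** Let $x_j=(\mu^j,y_j)$ and $v(x_j)<+\infty$, $j=1,2$. Let $r\in R$, and suppose that $\Delta_{1/2}(w_1,w_2)\le r$ whenever $F(w_j)=y_j$. Then

$$v\Big(\frac{x_1+x_2}2\Big)\le\frac{v(x_1)+v(x_2)}2+r. \tag{8}$$

Take real numbers $c_j>v(x_j)$, and points $w_j$ with $F(w_j)=y_j$ and $f_i(w_j)-\mu_i^j<c_j$ for all $i$. Mixing these points shows that the left-hand side is at most $(c_1+c_2)/2+r$. Now let $c_j$ decrease to $v(x_j)$.

**Property 3.** Let $0\in S\subset Y$. Suppose that a continuous linear functional $\ell$ satisfies $\ell\le v$ on $R^{s+1}\times S$. Then there are multipliers with $\lambda_i\ge0$ and $\sum\lambda_i=1$ such that (5) holds and $\mathcal L(w)\ge\mathcal L(\widehat w)$ whenever $F(w)\in S$.

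Write $\ell(\mu,y)=-\sum\lambda_i\mu_i-\langle y^*,y\rangle$. Substituting $\widehat w$ in (7), we get
$$\sum\lambda_i\nu_i\le v(-\nu,0)\le\max_i\nu_i\qquad(\nu\in R^{s+1}).$$
Therefore $\lambda_i\ge0$ and $\sum\lambda_i=1$. At the point $(f_0(w),\dots,f_s(w),F(w))$ the function $v$ is nonpositive, so $\mathcal L(w)\ge0$ whenever $F(w)\in S$. In particular, $\sum\lambda_if_i(\widehat w)\ge0$. Every term of this sum is nonpositive, which gives (5) and $\mathcal L(\widehat w)=0$.

For an extended-real function $q$ on a vector space, put
$$(Tq)(x)=\limsup_{k\to\infty}\alpha_k^{-1}q(\alpha_kx).$$
The operator $T$ is monotone. Let $p=Tv$.

**Property 4.** We have $p(0)=0$ and $Tp\le p\le v$. If $x_1-x_2\in D$ and $p(x_1),p(x_2)<+\infty$, then

$$p\Big(\frac{x_1+x_2}2\Big)\le\frac{p(x_1)+p(x_2)}2. \tag{9}$$

The equality $p(0)=0$ follows from Property 1. Let $x=(\mu,y)$ and $F(w)=y$. Since $F(\widehat w)=0$ and all $f_i(\widehat w)\le0$,
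$$v(\alpha x)\le\alpha\max_i[f_i(w)-\mu_i]+\Delta_\alpha(w,\widehat w).$$
Using a₁) and taking the infimum over $w$, we obtain $p(x)\le v(x)$. Monotonicity then gives $Tp\le Tv=p$.

For large $k$ the points $\alpha_kx_1,\alpha_kx_2$ lie in $U$, and (8) applies to them with $r=\rho(\alpha_ky_1,\alpha_ky_2)=o(\alpha_k)$. Dividing by $\alpha_k$ and passing to the upper limit gives (9).

**Property 5.** On $X_0=R^{s+1}\times\operatorname{span}\Lambda$ there is a linear functional $\ell\le p$.

Choose a Hamel basis of $X_0$ contained in $D$. We first work on the span $E$ of finitely many basis vectors $e_1,\dots,e_n$. By Properties 1 and 4, $p$ is bounded above on an open coordinate cube $Q\subset E$ centered at zero.

Suppose that $p(a)=-\infty$ at a point $a$ of an open coordinate interval in $Q$. By (9), $p=-\infty$ at every point $2^{-m}a+(1-2^{-m})b$, where $m\ge1$ and $b$ is in that interval. These points fill the interval. Since $p(0)=0$, and every point of $Q$ is joined to zero by coordinate segments, it follows that $p$ is finite on $Q$.

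A midpoint convex function on an interval is convex if it is bounded above. Hence $p$ is separately convex on $Q$. A finite separately convex function is locally Lipschitz [11, Chapter 2], so $p$ has a Lipschitz constant $L$ near zero in $E$.

We construct functions $p_0,\dots,p_n$ on $E$ that are $L$-Lipschitz and separately convex, and satisfy

$$p_j(0)=0,\qquad p_j\le p,\qquad p_j(x+te_i)=p_j(x)+c_it\quad(i\le j,\ t\in R) \tag{10}$$

for certain constants $c_i$. We can take $p_0=Tp$.

Suppose that $p_{j-1}$ has been constructed, and put $q=Tp_{j-1}$. The function $q$ has all the properties listed for $p_{j-1}$. In particular, $q\le Tp\le p$. Let $c_j$ be the right derivative at zero of the convex function $t\mapsto p_{j-1}(te_j)$. Then $q(te_j)=c_jt$ for $t\ge0$.

For fixed $x$, the convex function $t\mapsto q(x+te_j)-c_jt$ is therefore bounded in absolute value by $L|x|$ on $[0,\infty)$. It is consequently nonincreasing there, and the limit
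$$p_j(x)=\lim_{t\to+\infty}\,[q(x+te_j)-c_jt]$$
exists and does not exceed $q(x)$. The limit is $L$-Lipschitz and separately convex. It vanishes at zero, retains the identities in (10) for $i<j$, and satisfies the identity for $i=j$. This completes the induction. The function $p_n$ is a linear minorant of $p$ on $E$.

For each basis vector $e$, choose $t_e>0$ with $\pm t_ee\in U$. Any linear minorant of $p$ on a subspace containing $e$ satisfies $|\ell(e)|\le(M+1)/t_e$. Identify linear functionals on $X_0$ with their values on the basis, and consider the compact product of the intervals given by these bounds. For each $E$, the functionals in this product that minorize $p$ on $E$ form a nonempty closed set. These sets have the finite intersection property. A common point of them is the required $\ell$.

We now finish the proof. The functional $\ell$ is bounded above on $U\cap X_0$, so it is continuous. If $X_0=X$, Property 3 with $S=Y$ gives the first assertion.

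Under the assumptions of the second assertion, $\ell$ extends continuously to $X$. Moreover, $v$ is upper semicontinuous. Indeed, let $v(\mu,y)<c'<c$. The image under $F$ of the open set $\{w:f_i(w)<\mu_i+c',\ i=\overline{0,s}\}$ is a neighborhood of $y$, so $v<c$ near $(\mu,y)$. The inequality $\ell\le v$ thus extends from the dense subspace $X_0$ to $X$, and Property 3 applies again. ■

Positive factors can be allowed as well. In this form the assumption a₁) disappears.

**Corollary.** *Let $\widehat w$ be a solution with $f_0(\widehat w)=0$, let b) hold, and let $\operatorname{span}\Lambda=Y$. Suppose that, whenever $t_1,t_2,\varepsilon>0$ and $t_1F(w_1)-t_2F(w_2)\in\Lambda$, there are $t\ge0$ and $w\in W$ with*
$$tF(w)=t_1F(w_1)+t_2F(w_2),\qquad tf_i(w)\le t_1f_i(w_1)+t_2f_i(w_2)+\varepsilon,\quad i=\overline{0,s}.$$
*Then the Lagrange principle holds at $\widehat w$.*

*Proof.* Consider the problem on $[0,\infty)\times W$ with data $tf_i(w)$ and $tF(w)$. It has the solution $(0,\widehat w)$. Replacing $t$ by $\alpha t$ verifies a₁). The hypothesis gives a₂) with $\rho=0$, the cases $t_1=0$ and $t_2=0$ being immediate. The points with $t=1$ give b). Theorem 1 yields multipliers with $\mathcal L\ge0$ on $W$, and (5), (6) follow as in Property 3. ■

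For $Y=\{0\}$, the hypothesis of the corollary is exactly the near-subconvexlikeness of $(f_0,\dots,f_s)$ in the sense of [5].

**2. Exactness of the Assumptions.** We first check that Theorem 1 goes beyond convexity of the closed cone generated by the image.

Let $W=Y=R^3$, let $F$ be the identity, and let $s=0$. Denote by $P$ the orthogonal projection with kernel spanned by $(1,1,1)$. Take a narrow closed conic neighborhood $K$ of $y_0=(1,-1,0)$ such that $Py$ and $Pe_j$ are linearly independent for $y\in K\setminus\{0\}$ and $j=1,2,3$. Let $g\ge0$ be positively homogeneous of degree one, smooth away from zero and supported in $K$, with $g(y_0)>0$. Put
$$f_0(y)=|Py|+\varepsilon g(y).$$

On $K\setminus\{0\}$ we have $\partial_j^2|Py|\ge c/|y|$ and $|\partial_j^2g|\le C/|y|$ with $c>0$. So $f_0$ is separately convex for small $\varepsilon>0$. It is homogeneous, and hence Theorem 1 applies with $\Lambda$ the union of the coordinate axes. However, $f_0(y_0+t(1,1,1))$ equals $|y_0|$ for large $|t|$ and is larger at $t=0$. The closed cone generated by the points $(f_0(w)+r,F(w))$, $r\ge0$, is the epigraph of $f_0$, and it is not convex.

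The next theorem shows that both conditions on $\Lambda$ in Theorem 1 are necessary.

**Theorem 2.** *Let $Y$ be a Hausdorff locally convex space, and let $\Lambda$ be a cone of directions with $\operatorname{span}\Lambda\ne Y$. There is a problem with $s=0$, a topological space $W$, and continuous $f_0$ and $F$, such that:*

a) *$\Delta_\alpha(w_1,w_2)\le0$ for all $\alpha$, whenever $F(w_2)=0$ or $(w_1,w_2)$ is a $\Lambda$-pair;*

b) *$F$ maps every neighborhood of each of its zeros onto a neighborhood of zero;*

c) *the problem has a solution at which the Lagrange principle fails.*

*If $\operatorname{span}\Lambda$ is not dense, one can take $W=Y$ and $F$ equal to the identity.*

*Proof.* Put $H=\operatorname{span}\Lambda$. If $H$ is not dense, choose a nonzero $\xi\in Y^*$ vanishing on $H$, and let $f_0=-|\xi|$ on $W=Y$. Conditions a) and b) are clear. Adding the inequalities $\mathcal L(y)\ge0$ and $\mathcal L(-y)\ge0$ gives $\lambda_0=0$, and then $y^*=0$.

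If $H$ is dense, take any nonzero $\xi\in Y^*$. Define $h=0$ on $H$ and $h=\xi$ outside $H$. Put
$$W=\{(y,r)\in Y\times R:\ r\ge h(y)\},\qquad F(y,r)=y,\qquad f_0(y,r)=r.$$
The solution is $(0,0)$. The function $h$ is affine on each line through zero and on each coset of $H$, which gives a). If $r\ge0$ and $|\xi(y)|<\varepsilon$, then $(y,r+\varepsilon)\in W$, which gives b).

Condition (6) would imply $\lambda_0h+y^*\ge0$. Since $h$ is odd, equality holds everywhere. Hence $y^*$ vanishes on $H$, and so $y^*=0$. As $h\not\equiv0$, also $\lambda_0=0$. ■

It is also essential that the sequence in a₁) be common to all $w$. Let $W=Y=\Lambda=R$, let $F$ be the identity, and put
$$f_0(y)=y\,\sigma(|y|),\qquad f_0(0)=0,\qquad \sigma(t)=\sin\ln\ln(e+1/t).$$
For fixed $y$ we have $f_0(ty)=ty\sigma(t)+o(t)$, so a₂) holds. Moreover,
$$\liminf_{\alpha\to+0}f_0(\alpha y)/\alpha=-|y|\le f_0(y),$$
so a₁) holds with a sequence depending on $y$. But $f_0$ is odd and nonlinear, and therefore no multipliers exist.

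**3. The Case Where Mixing with the Solution Is Not Assumed.** In this section $Y$ is normed. Call a normed space *2-convexifiable* if it has an equivalent norm $N$ such that

$$\tfrac12\big(N(z+h)^2+N(z-h)^2\big)\ge N(z)^2+\|h\|^2\quad\text{for all }z,h. \tag{11}$$

This is equivalent to having an equivalent norm whose modulus of convexity is at least $c\varepsilon^2$ for some $c>0$ (see [12]).

The spaces $L_p[0,1]$, $1<p\le2$, are 2-convexifiable [12]. The spaces $L_1[0,1]$ and $C[0,1]$ are not, since they are not reflexive. Neither is $L_p[0,1]$ for $2<p\le\infty$. Indeed, (11) implies that the mean of $N(\sum\pm h_j)^2$ over all choices of signs is at least $\sum\|h_j\|^2$, and this fails for large families of disjointly supported unit vectors.

**Theorem 3.** *Let $Z\subset Y$ be a linear subspace that is not 2-convexifiable. Let $\delta>0$ and*
$$\Lambda=\{y:\ \operatorname{dist}(y,Z)\le\delta\|y\|\}.$$
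*Let $\widehat w$ solve (1)–(4). Assume b) of Theorem 1, and let $\Delta_{1/2}\le0$ on all $\Lambda$-pairs. Then there are multipliers with $\lambda_i\ge0$ and $\sum\lambda_i=1$, satisfying (5), such that*
$$\mathcal L(w)\ge\mathcal L(\widehat w)\quad\text{whenever }[0,F(w)]\subset\operatorname{int}F(W).$$
*In particular, the Lagrange principle holds if $F(W)$ is open and convex.*

For example, let $Y=L_1[t_0,t_1]$, and fix an arbitrarily short subinterval. It suffices to mix those pairs for which $F(w_1)-F(w_2)$ has at least the fraction $1-\delta$ of its norm on that subinterval.

We use a form of the known relation between uniformly convex functions and norms (compare [13]).

**Lemma 1.** *Let a bounded function $\varphi$ on a closed ball $B_r=\{z\in Z:\|z\|\le r\}$, $r>0$, satisfy*

$$\tfrac12\big(\varphi(z+h)+\varphi(z-h)\big)\ge\varphi(z)+c\|h\|^2\qquad(z\pm h\in B_r) \tag{12}$$

*with $c>0$. Then $Z$ is 2-convexifiable.*

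*Proof.* After scaling, symmetrizing and subtracting a constant, we may assume that $r=c=1$, that $\varphi$ is even, and that $\varphi(0)=0$. Then $\varphi(z)\ge\|z\|^2$. Being bounded and midpoint convex, $\varphi$ is convex and has a Lipschitz constant $L\ge1$ on $B_{3/4}$.

The set $K=\{\varphi\le1/4\}\subset B_{1/2}$ is the unit ball of an equivalent norm. If $z\pm h\in K$, then $\varphi(z)\le1/4-\|h\|^2$, so $K$ contains the ball with center $z$ and radius $\|h\|^2/L$. This is the required quadratic bound for the modulus of convexity. ■

*Proof of Theorem 3.* We keep the notation of Section 1. Let $\Omega$ be the component of $\operatorname{int}F(W)$ containing zero, and put $O=R^{s+1}\times\Omega$. On $O$ we have $v<+\infty$. Inequality (8) holds with $r=0$ for points of $O$ whose difference is in $D$.

*Step 1: $v$ is finite and continuous on $O$.* The cone $D$ has an interior point $h_0$, for example $(0,z_0)$ with $0\ne z_0\in Z$. Every $x\ne0$ can be written as

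$$x=h_1+h_2,\qquad h_j\in\operatorname{int}D,\qquad\|h_j\|\le C\|x\|, \tag{13}$$

with $C$ independent of $x$. It suffices to take $h_{1,2}=x/2\pm K\|x\|h_0$ with a large fixed $K$.

Let $O_1$ consist of the points of $O$ near which $v$ is bounded above, and let $O_2=\{x\in O:v(x)=-\infty\}$. Suppose that $h\in\operatorname{int}D$ and $[a,a+2h]\subset O$. For small $k\in X$,
$$v(a+h+k)\le\tfrac12\big(v(a+2k)+v(a+2h)\big).$$
Thus $a\in O_j$ implies $a+h\in O_j$, for $j=1,2$. By (13), each point of $O$ has a neighborhood that is either contained in $O_j$ or disjoint from it. Since $O$ is connected, Property 1 gives $O_1=O$ and $O_2=\varnothing$.

It follows that $v$ is convex on every segment in $O$ with direction in $D$. Let $v\le M'$ on a closed ball in $O$ with center $x$ and radius $2R$. If $\|x'-x\|\le R$, $h\in D$ and $\|h\|\le R$, then convexity along $h$ gives
$$|v(x'+h)-v(x')|\le(M'-v(x'))\|h\|/R.$$
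Applying this successively to the two terms in (13) proves continuity at $x$.

*Step 2: $v$ is convex on every segment in $O$.* Suppose not. By continuity, there is a segment $[x-e,x+e]\subset O$ with $2v(x)>v(x+e)+v(x-e)$. For $|t|\le1$ and small $z\in Z$, put
$$g(t,z)=v\big(x+te+(0,z)\big)-\tfrac t2\big(v(x+e)-v(x-e)\big)+\kappa t^2.$$
Choose $\kappa>0$ so small that $g(\pm1,0)<g(0,0)$. By continuity and compactness of the segment, there are $r>0$ and $\eta\in(0,1)$ such that $g$ is defined and bounded on $[-1,1]\times B_r$, and
$$g(t,z)<g(0,z)\qquad(1-\eta\le|t|\le1,\ z\in B_r).$$
Hence the maximum $\varphi(z)=\max_{|t|\le1}g(t,z)$ is attained in $|t|<1-\eta$.

Let $e_Y$ be the $Y$-component of $e$. Choose $\gamma>0$ with $\gamma r\le\eta$ and $\gamma\|e_Y\|\le\frac12\min(\delta,1)$. For $h\in Z$,
$$\operatorname{dist}(h+\gamma\|h\|e_Y,Z)\le\tfrac\delta2\|h\|\le\delta\,\big\|h+\gamma\|h\|e_Y\big\|,$$
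so $(0,h)+\gamma\|h\|e\in D$.

Now let $z\pm h\in B_r$, let $t$ attain the maximum $\varphi(z)$, and put $\tau=\gamma\|h\|\le\eta$. Then
$$\frac{\varphi(z+h)+\varphi(z-h)}2\ge\frac{g(t+\tau,z+h)+g(t-\tau,z-h)}2\ge g(t,z)+\kappa\tau^2=\varphi(z)+\kappa\gamma^2\|h\|^2.$$
By Lemma 1, $Z$ is 2-convexifiable, a contradiction.

*Step 3: construction of the multipliers.* On a ball about zero, $v$ is convex and continuous, so it has a continuous subgradient $\ell$ at zero. If $[0,x]\subset O$, then $\ell(tx)\le v(tx)\le tv(x)$ for small $t>0$. It remains to apply Property 3 with $S=\{y:[0,y]\subset\operatorname{int}F(W)\}$. ■

The assumption on the geometry of the space is exact.

**Theorem 4.** *For a normed space $Y$, the following statements are equivalent:*

a) *$Y$ is not 2-convexifiable;*

b) *there is a non-dense cone of directions $\Lambda\subset Y$ such that the Lagrange principle holds at each solution of each problem (1)–(4) that satisfies $F(W)=Y$, assumption b) of Theorem 1, and $\Delta_{1/2}\le0$ on all $\Lambda$-pairs.*

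*Proof.* Assume a), and take a closed hyperplane $Z\subset Y$. Since $Y$ is isomorphic to $Z\oplus R$, the space $Z$ is not 2-convexifiable. Apply Theorem 3 with $\delta=1/2$. Its cone $\Lambda$ is closed and, by Riesz's lemma, different from $Y$.

Conversely, let $N$ satisfy (11), and let $\Lambda$ be any non-dense cone of directions. Choose $e$ with $c=\operatorname{dist}(e,\Lambda)>0$, and $\xi\in Y^*$ with $\xi(e)=1$. Put $Py=y-\xi(y)e$. Then $\|Ph\|\ge c|\xi(h)|$ for $h\in\Lambda$. By (11), the continuous function
$$f_0(y)=N(Py)^2-c^2\xi(y)^2$$
is midpoint convex along $\Lambda$. Take $W=Y$, $s=0$, and $F$ the identity. Since $f_0(te)=-c^2t^2$, condition (6) forces $\lambda_0=0$ and then $y^*=0$. So statement b) fails. ■

**4. Periodic Control Problems with Mixed Restrictions and Delays.** Let $t\in R^d$, and let $\tau_0=0,\tau_1,\dots,\tau_l\in R^d$ be arbitrary delays, possibly incommensurable.

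A *process* is a pair $w=(x,u)$, where $x:R^d\to R^n$ is Lipschitz and $u:R^d\to R^r$ is bounded and measurable. We require $\nabla x$ and $u$ to have a common integer period in all variables, which may depend on $w$. Processes form a vector space. Put
$$z_w(t)=\big(x(t)-x(t-\tau_j),\ \nabla x(t-\tau_j),\ u(t-\tau_j)\big)_{j=0}^l.$$
This function is bounded and periodic, and depends linearly on $w$. Denoting the mean value over a period by $\mathcal M$, let
$$S(w)=\mathcal M\nabla x,\qquad I_i(w)=\mathcal M\varphi_i(t,z_w(t)).$$
We consider the problem

$$I_0(w)\to\inf \tag{14}$$

under the restrictions

$$S(w)=A,\qquad I_i(w)\le c_i,\quad i=\overline{1,s}, \tag{15}$$
$$G(t)z_w(t)\le0\quad\text{almost everywhere}. \tag{16}$$

The functions $\varphi_i$ and the bounded matrix $G$ are measurable and 1-periodic in each component of $t$. In the variable $z$, each $\varphi_i$ is positively homogeneous of degree one and Lipschitz, with a constant $L$ independent of $t$. No convexity is assumed.

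We also assume the following Slater condition: there is a process $\bar w$ with $S(\bar w)=0$ such that all components of $G(t)z_{\bar w}(t)$ are at most $-1$ almost everywhere. The restriction (16) may be absent, in which case we take $\bar w=0$.

Let $W$ be the convex cone of processes satisfying (16). The restriction (16) is kept in $W$, and the restrictions (15) are taken off.

**Theorem 5.** *Let $\operatorname{rank}A\le1$, and let $\widehat w$ solve the problem (14)–(16). Then there are $\lambda_i\ge0$ with $\sum\lambda_i=1$, and an $n\times d$ matrix $\Psi$, such that $\lambda_i(I_i(\widehat w)-c_i)=0$ for $i=\overline{1,s}$, and*

$$\sum_{i=0}^s\lambda_iI_i(w)+\langle\Psi,S(w)\rangle\ge0\quad\text{for all }w\in W, \tag{17}$$

*with equality for $w=\widehat w$.*

*Proof.* We apply Theorem 1 with $f_0=I_0$, $f_i=I_i-c_i$ and $F=S-A$. Let $\Lambda$ be the cone of matrices of rank at most one. It spans the space of matrices. Note that
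$$|I_i(w)-I_i(w')|\le L\|z_w-z_{w'}\|_\infty.$$

For a sufficiently large fixed $K$ and any matrix $B$, the process $w_B=(Bt,0)+K|B|\bar w$ belongs to $W$. It satisfies $S(w_B)=B$ and $\|z_{w_B}\|_\infty=O(|B|)$. This proves b).

Next we show, by the classical construction of laminates (see [11]), that

$$\Delta_\alpha(w_1,w_2)\le0\quad\text{for all }\Lambda\text{-pairs and all }\alpha\in(0,1). \tag{18}$$

Put $B_j=S(w_j)$. We may assume that $B_1-B_2=a\otimes\nu$ with a nonzero integer vector $\nu$. Indeed, such matrices are dense in $\Lambda$. In the general case one can replace $w_1$ by $w_1+w_C$ with a small $C$, and then add $w_{-\alpha C}$ to the mixture. This restores the mean gradient and changes the functionals by $O(|C|)$.

Let $N_0$ be a common period of $w_1,w_2,\bar w$. Write $w_j=(x_j,u_j)$ and $x_j(t)=B_jt+\zeta_j(t)$, where $\zeta_j$ is periodic. Given $\varepsilon>0$, choose a smooth 1-periodic function $\theta:R\to[0,1]$ with mean $\alpha$, equal to 0 or 1 outside a set of measure at most $\varepsilon$ per period. For a large multiple $N$ of $N_0$, put $\chi(t)=\theta(\nu\cdot t/N)$ and
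$$x(t)=B_2t+Na\int_0^{\nu\cdot t/N}\theta(\sigma)\,d\sigma+\chi\zeta_1+(1-\chi)\zeta_2,\qquad u=\chi u_1+(1-\chi)u_2.$$
The pair $w=(x,u)$ is a process with $S(w)=\alpha B_1+(1-\alpha)B_2$, and
$$\nabla x=\chi\nabla x_1+(1-\chi)\nabla x_2+(\zeta_1-\zeta_2)\otimes\nabla\chi.$$

Since $\nabla\chi=O(1/N)$, the gradient of $x(\cdot)-\chi(t)x_1(\cdot)-(1-\chi(t))x_2(\cdot)$ is $O(1/N)$ on the ball with center $t$ and radius $1+\max|\tau_j|$. The same estimate holds for $u(\cdot)-\chi(t)u_1(\cdot)-(1-\chi(t))u_2(\cdot)$. Therefore, uniformly in $t$,

$$z_w=\chi z_{w_1}+(1-\chi)z_{w_2}+O(1/N). \tag{19}$$

It follows that $w'=w+(K_1/N)\bar w\in W$ for a constant $K_1$ independent of $N$, and $S(w')=S(w)$.

For a bounded $N_0$-periodic function $h$ we have $\mathcal M(\chi h)=\alpha\mathcal Mh+O(1/N)$, because $\chi$ varies by $O(1/N)$ on each cube of side $N_0$. The set where $0<\chi<1$ has density at most $\varepsilon$. Thus (19) gives
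$$I_i(w')\le\alpha I_i(w_1)+(1-\alpha)I_i(w_2)+\varepsilon L\|z_{w_1}-z_{w_2}\|_\infty+O(1/N).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ proves (18), and hence a₂).

To verify a₁), take $w\in W$ with $S(w)=B$, and $\alpha,\sigma\in(0,1)$. The processes
$$w_1=\sigma^{-1}(1-\alpha)\widehat w+w_{\alpha B},\qquad w_2=\alpha w$$
form a $\Lambda$-pair, because their mean gradients differ by a multiple of $A$. Mix them with weight $\sigma$, using (18). The resulting mean gradient is $\alpha B+(1-\alpha)A$. By homogeneity, the value of $I_i$ is, up to an arbitrarily small error, at most
$$I_i\big((1-\alpha)\widehat w+\sigma w_{\alpha B}\big)+(1-\sigma)\alpha I_i(w).$$
As $\sigma\to0$, this tends to $(1-\alpha)I_i(\widehat w)+\alpha I_i(w)$. Hence $\Delta_\alpha(w,\widehat w)\le0$.

By Theorem 1, there are multipliers satisfying (5) for which $\widehat w$ minimizes the left-hand side of (17) on $W$. This expression is positively homogeneous and $W$ is a cone, so the minimum is zero. ■

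If there are no delays and the data do not depend on $t$, then (17) can be tested on processes with constant $\nabla x$ and $u$. This gives a pointwise minimum condition. The function $\sum\lambda_i\varphi_i(B,u)+\langle\Psi,B\rangle$ is nonnegative at every $(B,u)$ satisfying (16), whatever the rank of $B$. It vanishes at $(\nabla\widehat x(t),\widehat u(t))$ for almost all $t$. If, in addition, $s=0$, the control does not appear and (16) is absent, this is the theorem of [10] for the quasiconvex envelope of $\varphi_0$.

The condition on the rank of $A$ cannot be omitted. Müller [14] constructed a quasiconvex function $\varphi$ on $2\times2$ matrices that is positively homogeneous of degree one and not convex. For $I_0=\mathcal M\varphi(\nabla x)$ with the single restriction $S(w)=A$, the map $x(t)=At$ is a solution for every $A$. If the conclusion of Theorem 5 held for every $A$, then $\varphi$ would have a supporting linear functional at every point and would be convex. The conclusion therefore fails for some $A$ of rank two. For $\operatorname{rank}A\le1$, the same example is a problem that is not convexlike but is covered by Theorem 1.

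**References**

1. Z. Tsintsadze, The Lagrange principle of taking restrictions off and its application to linear optimal control problems in the presence of mixed restrictions and delays. *Mem. Differential Equations Math. Phys.* **11**(1997).

2. K. Fan, Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**(1953), 42–47.

3. V. Jeyakumar, Convexlike alternative theorems and mathematical programming. *Optimization* **16**(1985), 643–652.

4. X. M. Yang, X. Q. Yang and G. Y. Chen, Theorems of the alternative and optimization with set-valued maps. *J. Optim. Theory Appl.* **107**(2000), 627–640.

5. X. M. Yang, D. Li and S. Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions. *J. Optim. Theory Appl.* **110**(2001), 413–427.

6. R. Zeng, Vector optimization problems with weakened convex and weakened affine constraints in linear topological spaces. *Open Math.* (2024), doi:10.1515/math-2024-0073.

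7. F. Flores-Bazán and G. Mastroeni, Strong duality in cone constrained nonconvex optimization. *SIAM J. Optim.* **23**(2013), 153–169.

8. M. Ruiz Galán, A sharp Lagrange multiplier theorem for nonlinear programs. *J. Global Optim.* **65**(2016), 513–530.

9. E. R. Avakov, G. G. Magaril-Il'yaev and V. M. Tikhomirov, Lagrange's principle in extremum problems with constraints. *Russian Math. Surveys* **68**(2013), No. 3, 401–433.

10. B. Kirchheim and J. Kristensen, On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.* **221**(2016), 527–558.

11. B. Dacorogna, Direct methods in the calculus of variations. 2nd ed., *Springer, New York,* 2008.

12. K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**(1994), 463–482.

13. J. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, Uniformly convex functions on Banach spaces. *Proc. Amer. Math. Soc.* **137**(2009), 1081–1091.

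14. S. Müller, On quasiconvex functions which are homogeneous of degree 1. *Indiana Univ. Math. J.* **41**(1992), 295–301.
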